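\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{A Short Proof of the Poincar\'e Stability Criterion\\ for Hybrid Limit Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the theorem of Lou, Li, and Sanfelice that relates the stability of a hybrid limit cycle with one jump per period to that of the fixed point of its Poincar\'e map. As in their work, the flow map is continuously differentiable, the jump map is continuous, impacts are transversal, and maximal solutions are complete. We derive the theorem from one elementary lemma, which replaces the usual continuity analysis of the time-to-impact function by the choice of a single point outside the flow set. Stability and local asymptotic stability are covered with no additional hypothesis. One implication of the global statement is false as printed. We prove that it holds exactly when every maximal solution jumps at least once. The same lemma gives a short proof of their existence theorem, without a fixed point theorem, provided that an $\omega$-limit point lies inside the ball of attraction of a Zhukovskii attractive solution. Their proof uses this proviso implicitly, and an example shows that it cannot be dropped.
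\end{abstract}

\section{Introduction}

\subsection{Motivation}

Walking robots, spiking neurons, and congestion control protocols exhibit periodic motions in which continuous evolution alternates with resets. In the framework of \cite{GST}, such systems are modeled as
\begin{equation}\label{eq:H}
\cH\ \left\{
\begin{array}{ll}
\dot x=f(x) & \quad x\in C,\\
x^+=g(x) & \quad x\in D.
\end{array}\right.
\end{equation}
The standard way to study a periodic motion is to record the state just before each jump. This produces a discrete-time system, given by the Poincar\'e map $P$. The reduction is justified by a theorem that transfers stability between the cycle and the corresponding fixed point of $P$. For \eqref{eq:H}, this is the main stability result of Lou, Li, and Sanfelice \cite[Theorem 6.4]{LLS}. Our purpose is to give a short proof of it from the definitions.

\subsection{Related Work}

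The closest earlier proof is that of Grizzle, Abba, and Plestan for systems with impulse effects \cite[Theorem 1]{GAP}. They first prove continuity of the time-to-impact function. They use it to prove continuity, on the cycle, of a function measuring the largest distance to the cycle before the next impact. Finally, they estimate a solution one flow interval at a time. The proof in \cite{LLS} follows this plan through its Lemmas 4.12 and 6.2, and also calls on a transversality lemma and on a result that excludes Zeno solutions. Nersesov, Chellaboina, and Haddad treat left-continuous dynamical systems in \cite{NCH}, and Morris and Grizzle treat exponential stability in \cite{MG}. Veer, Rakesh, and Poulakakis \cite{VRP} obtain another proof of the local result, for smoother data, as a case of a theorem on input-to-state stability. It uses the implicit function theorem and a geometric comparison of distances.

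We keep the interval-by-interval estimate of \cite{GAP}. We also use the fact that if a trajectory leaves a closed set, then so do the nearby ones. This is familiar from Wa\.zewski's principle \cite{Conley}, and it is one half of the proof of \cite[Lemma 4.12]{LLS}. Our observation is that this half suffices, and that one exit point serves the whole cycle at once. The impact times of two solutions never have to be shown to be close.

Deducing the existence of a periodic orbit from the attractivity of a bounded trajectory is also classical; see Sell \cite{Sell} and Li and Muldowney \cite{LM}. Ding obtains such results from uniform asymptotic Zhukovskii stability, for flows \cite{Ding04} and for impulsive semidynamical systems \cite{Ding13}. The version for \eqref{eq:H} is \cite[Theorem 5.14]{LLS}, whose proof uses local sections, the tubular flow theorem, and Brouwer's theorem. Our argument for it compares two close returns of one solution, an idea that belongs to this earlier literature.

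\subsection{Contributions}

All results are proved under Assumption~\ref{ass}, which collects the hypotheses on the system in \cite[Theorem 6.4]{LLS}.
\begin{itemize}
\item We prove that a hybrid limit cycle with one jump per period is stable, or locally asymptotically stable, if and only if its fixed point is. The proof consists of Lemma~\ref{lem:arc} and a few direct deductions. Beyond existence and uniqueness for differential equations, it uses only Gronwall's inequality.

\item We prove that such a cycle is globally asymptotically stable if and only if its fixed point is and every maximal solution jumps. The last condition is missing from \cite[Theorem 6.4, item 2]{LLS}. Without it, the implication from the fixed point to the cycle is false (Example~\ref{ex:scalar}). The rest of that theorem, including uniqueness of the cycle, is proved as printed.

\item Assuming that every maximal solution jumps, we prove that the $\omega$-limit set of a bounded solution is a hybrid limit cycle whenever it meets the open ball of attraction of a Zhukovskii locally attractive solution. This is the hypothesis that the proof of \cite[Theorem 5.14]{LLS} uses. The printed hypothesis is weaker in this respect and does not suffice (Example~\ref{ex:tent}).
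\end{itemize}

\subsection{Organization and Notation}

Section~\ref{sec:example} explains why the global statement needs a correction, and Section~\ref{sec:def} fixes the setting. Section~\ref{sec:lemma} proves the lemma. Section~\ref{sec:stab} deduces the main theorem, and Section~\ref{sec:exist} treats existence.

\textbf{Notation.} We write $|x|$ for the Euclidean norm, $|x|_A$ for the distance from $x$ to a set $A$, and $\B$ for the closed unit ball. ``Within $\eps$'' means at distance at most $\eps$.

\section{Motivational Example}\label{sec:example}

\begin{example}\label{ex:scalar}
Consider the scalar system
\[
\dot x=x\quad x\le 2,\qquad\qquad x^+=1\quad x=2,
\]
restricted to $M=[c,2]$, where $0\le c\le1$. It satisfies Assumption~\ref{ass} below with $h(x)=2-x$, and $M$ is compact. The set $\cO=[1,2]$ is a hybrid limit cycle with period $\ln 2$. The jump set is the single point $2$, which is therefore a globally asymptotically stable fixed point of the Poincar\'e map.

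If $c>0$, every maximal solution enters $\cO$ and remains there. If $c=0$, the solution from the origin is constant, so $\cO$ is not globally attractive. The case $c=0$ contradicts \cite[Theorem 6.4, item 2]{LLS}. Since the Poincar\'e map is the same for all $c$, no condition on that map alone can characterize global attractivity.
\end{example}

\section{Definitions and Basic Properties}\label{sec:def}

\subsection{Hybrid Systems}

Solutions to \eqref{eq:H} are understood as in \cite{GST}. They are functions $\phi(t,j)$ of the flow time $t$ and the number of jumps $j$. A solution is \emph{maximal} if it cannot be extended, and \emph{complete} if $t+j$ is unbounded on $\dom\phi$. For $M\subset\R^n$, put
\[
X:=M\cap C,\qquad S:=M\cap D,
\]
and let $\cH|_M$ be the system with data $(X,f,S,g)$.

\begin{assumption}\label{ass}
The set $M$ is closed,\footnote{In \cite{LLS}, $M$ is called compact in Assumption 4.1 and closed in Theorem 6.4. We use the weaker requirement.} and the following hold.
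\begin{enumerate}
\item[1)] For some $C^1$ function $h:\R^n\to\R$, we have $C=\{h\ge0\}$ and $D=\{h=0,\ L_fh\le0\}$, where $L_fh:=\langle\nabla h,f\rangle$.
\item[2)] The map $f$ is $C^1$ on an open set $W\supset X$, and $g$ is continuous on $S$.
\item[3)] $L_fh<0$ on $S$, and $g(S)\cap S=\emptyset$.
\item[4)] All maximal solutions to $\cH|_M$ are complete.
\end{enumerate}
\end{assumption}

From now on, ``solution'' means maximal solution to $\cH|_M$, and $\Phi_t$ is the local flow of $f$ on $W$. The sets $S\subset X$ are closed. Since $h=0$ and $L_fh<0$ on $S$,
\begin{equation}\label{eq:exit}
p\in S\ \Longrightarrow\ \Phi_t(p)\notin X\ \text{ for all small }t>0.
\end{equation}
So a solution cannot flow from $S$, and it cannot jump from anywhere else. The solution from $x\in X$ is therefore unique. Being complete, it follows $\Phi_t(x)$ \emph{inside $X$} up to the time to impact
\[
T_I(x):=\inf\{t\ge0:\Phi_t(x)\in S\}\in[0,\infty].
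\]
When $T_I(x)<\infty$, put
\[
A(x):=\{\Phi_t(x):0\le t\le T_I(x)\},\quad \pi(x):=\Phi_{T_I(x)}(x).
\]
The set $A(x)$ is compact and meets $S$ only at $\pi(x)$. The solution then jumps to $g(\pi(x))$, which lies in $X$ by completeness.

The \emph{hybrid Poincar\'e map} is $P:=\pi\circ g$, defined at the points $x\in S$ with $T_I(g(x))<\infty$. We call the range of $\phi(\cdot,j)$ the \emph{$j$th arc} of a solution $\phi$. If this arc ends with a jump, its last point $x_j\in S$ is the \emph{$j$th impact}. Thus $x_0=\pi(\phi(0,0))$, arc $j+1$ starts at $g(x_j)$, and $x_{j+1}=P(x_j)$.

\subsection{Hybrid Limit Cycles}

\begin{definition}
A solution $\phi$ is \emph{flow periodic with $m\ge1$ jumps per period} if, for some $T^*>0$, we have $\phi(t+T^*,j+m)=\phi(t,j)$ on $\dom\phi$. Its range is a \emph{hybrid limit cycle}.
\end{definition}

The impacts of such a solution satisfy $x_{j+m}=x_j$, and its $0$th arc is contained in its $m$th. With $q=x_0$, we thus have $P^m(q)=q$, and the cycle is
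\begin{equation}\label{eq:cycle}
\cO=\bigcup_{k=0}^{m-1}A\big(g(P^k(q))\big).
\end{equation}
Conversely, if $P^m(q)=q$, the solution from $q$ is flow periodic with range \eqref{eq:cycle}. Its period is positive because $g(S)\cap S=\emptyset$. In particular, the cycles with one jump per period are the sets $\cO=A(g(x^*))$ with $P(x^*)=x^*$.

\section{Solutions Near a Flow Arc}\label{sec:lemma}

We use continuous dependence on initial conditions in the following standard form; see \cite[Theorems 3.4 and 3.5]{Khalil}.
\begin{itemize}
\item[(G)] \emph{Given a compact set $\Gamma\subset W$ and $T,r>0$, there is $\delta>0$ with this property. If $s\le T$, $\Phi_t(w)\in\Gamma$ on $[0,s]$, and $|x-w|\le\delta$, then $\Phi_t(x)$ exists and $|\Phi_t(x)-\Phi_t(w)|<r$ on $[0,s]$.}
\end{itemize}
Indeed, take $\rho\in(0,r]$ with $\Gamma+\rho\B\subset W$, and a Lipschitz constant $L$ for $f$ on that compact set. By Gronwall's inequality, any $\delta<\rho e^{-LT}$ will do.

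The idea of the next lemma is to prolong an arc to a point $z$ outside $X$. The trajectory of every point of the arc passes through $z$. A nearby solution cannot follow it there, so it has to jump first.

\begin{lemma}\label{lem:arc}
Let Assumption~\ref{ass} hold. Let $y\in X$ satisfy $T_I(y)<\infty$, and put $A=A(y)$ and $p=\pi(y)$. For each $\eps>0$ there is $\delta>0$ such that every $x\in X$ with $|x|_A\le\delta$ satisfies
\[
T_I(x)<\infty,\qquad A(x)\subset A+\eps\B,\qquad |\pi(x)-p|\le\eps .
\]
\end{lemma}

\begin{proof}
The closed set $\{x\in S:|x-p|\ge\eps\}$ misses the compact set $A$. Hence there is $\sigma\in(0,\eps]$ such that every point of $S$ within $\sigma$ of $A$ is within $\eps$ of $p$.

By \eqref{eq:exit}, we can take $T>T_I(y)$ so close to $T_I(y)$ that $z:=\Phi_T(y)\notin X$ and
\[
\Gamma:=\{\Phi_t(y):0\le t\le T\}\subset A+\tfrac{\sigma}{2}\B .
\]
Since $X$ is closed and contains $A$, the number $r:=|z|_X$ lies in $(0,\sigma/2]$. Let $\delta$ be given by (G).

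Suppose $x\in X$ is within $\delta$ of $w\in A$. The trajectory of $w$ runs along $\Gamma$ and reaches $z$ at some time $s\le T$. Then $|\Phi_s(x)-z|<r$, so $\Phi_s(x)\notin X$, and hence $T_I(x)<s$. Therefore
\[
A(x)\subset\Gamma+r\B\subset A+\sigma\B .
\]
As $\pi(x)\in A(x)\cap S$, the choice of $\sigma$ gives $|\pi(x)-p|\le\eps$.
\end{proof}

\section{Stability of Hybrid Limit Cycles}\label{sec:stab}

\subsection{Notions}

The following notions are those of \cite[Section VI]{LLS}.

\begin{definition}
A hybrid limit cycle $\cO$ is \emph{stable} if for each $\eps>0$ there is $\delta>0$ such that all solutions starting within $\delta$ of $\cO$ stay within $\eps$ of $\cO$. A solution $\phi$ \emph{converges to $\cO$} if $|\phi(t,j)|_\cO\to0$ as $t+j\to\infty$. A stable cycle is \emph{globally asymptotically stable} if all solutions converge to it. It is \emph{locally asymptotically stable} if all solutions starting within some $\mu>0$ of it do.

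For a fixed point $x^*$ of $P$, the same terms are defined with $\{x^*\}$ in place of $\cO$ and the sequences $(P^j(x))_{j\ge0}$, $x\in S$, in place of solutions. The iterates in question are required to exist, which is automatic if $P$ is defined on all of $S$.
\end{definition}

\subsection{Stability via the Hybrid Poincar\'e Map}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Let $\cO$ be a hybrid limit cycle of $\cH|_M$ with one jump per period, and let $x^*$ be the corresponding fixed point of $P$.
\begin{enumerate}
\item[1)] $\cO$ is stable if and only if $x^*$ is stable.
\item[2)] A solution converges to $\cO$ if and only if it has infinitely many impacts and they converge to $x^*$.
\item[3)] $\cO$ is globally asymptotically stable if and only if $x^*$ is globally asymptotically stable and $T_I<\infty$ on $X$.
\item[4)] If $x^*$ is globally asymptotically stable, then $\cO$ is the only hybrid limit cycle of $\cH|_M$.
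\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:arc} to $\cO=A(g(x^*))$, and use the continuity of $g$ at $x^*$. For each $\eps>0$ we obtain $\delta(\eps)>0$ such that, for every solution and every $j$:
\begin{itemize}
\item[(a)] if arc $j$ starts within $\delta(\eps)$ of $\cO$, then it stays within $\eps$ of $\cO$ and ends at an impact within $\eps$ of $x^*$;
\item[(b)] if $|x_j-x^*|\le\delta(\eps)$, then arc $j+1$ stays within $\eps$ of $\cO$.
\end{itemize}

1) Let $\cO$ be stable and $\eps>0$. The solution from any $x\in S$ close enough to $x^*$ stays within $\delta(\eps)$ of $\cO$. By (a), all its impacts $P^j(x)$ exist and are within $\eps$ of $x^*$.

Conversely, let $x^*$ be stable and $\eps>0$. Choose $\eps'\in(0,\eps]$ such that $|x_0-x^*|\le\eps'$ implies $|x_j-x^*|\le\delta(\eps)$ for all $j$. Consider a solution starting within $\delta(\eps')$ of $\cO$. By (a), its $0$th arc stays within $\eps'$ of $\cO$ and $|x_0-x^*|\le\eps'$. By (b), all later arcs stay within $\eps$ of $\cO$.

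2) Let $\phi$ converge to $\cO$ and let $\eps>0$. From some hybrid time on, $\phi$ is within $\delta(\eps)$ of $\cO$. Restart $\phi$ at that time. By (a), each of its arcs ends at an impact within $\eps$ of $x^*$. So there are infinitely many impacts, and $x_j\to x^*$.

Conversely, if there are infinitely many impacts, each arc lasts a finite time, so $t+j\to\infty$ forces $j\to\infty$. If also $x_j\to x^*$, then $\phi$ converges to $\cO$ by (b).

3) By item 2), all solutions converge to $\cO$ if and only if each has a first impact and $P^j(x)\to x^*$ for all $x\in S$. Combine this with item 1).

4) The only periodic point of $P$ is then $x^*$, so the claim follows from \eqref{eq:cycle}.
\end{proof}

The local equivalence of \cite[Corollary 6.6]{LLS} follows at once. So does a description of what global asymptotic stability of $x^*$ means when some solutions may never jump.

\begin{corollary}
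In the setting of Theorem~\ref{thm:main}, $x^*$ is locally asymptotically stable if and only if $\cO$ is. Moreover, $x^*$ is globally asymptotically stable if and only if $\cO$ is stable and all solutions from $S$ converge to $\cO$.
\end{corollary}

\begin{proof}
Points of $S$ within $\mu$ of $x^*$ are within $\mu$ of $\cO$. By (a), solutions starting within $\delta(\mu)$ of $\cO$ have $|x_0-x^*|\le\mu$. Both claims now follow from items 1) and 2).
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses $h$ only to know that $S\subset X$ are closed and satisfy \eqref{eq:exit}. The only regularity it needs of the maps is that $f$ is locally Lipschitz on $W$ and $g$ is continuous at $x^*$. Thus it also covers nonsmooth jump sets and tangential exits, as long as these properties hold and maximal solutions are complete.
\end{remark}

\section{Existence of Hybrid Limit Cycles}\label{sec:exist}

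\subsection{Zhukovskii Stability}

We recall the notions of \cite[Section V]{LLS}. A \emph{time change} is a homeomorphism $\tau$ of $[0,\infty)$. For solutions $\psi$ and $\phi'$ and a point $(t,j)\in\dom\psi$, consider the condition
\begin{equation}\label{eq:Z}
(\tau(t),j)\in\dom\phi',\quad |\psi(t,j)-\phi'(\tau(t),j)|\le\eps .
\end{equation}

\begin{definition}
A solution $\psi$ is
\begin{enumerate}
\item[1)] \emph{Zhukovskii stable} if, for each $\eps>0$, every $\phi'$ starting close enough to $\psi(0,0)$ admits a time change for which \eqref{eq:Z} holds on all of $\dom\psi$;
\item[2)] \emph{Zhukovskii locally attractive (ZLA) with radius $\mu>0$} if every $\phi'$ starting within $\mu$ of $\psi(0,0)$ admits a time change such that, for each $\eps>0$, \eqref{eq:Z} holds whenever $t+j$ is large enough;
\item[3)] \emph{Zhukovskii locally asymptotically stable (ZLAS)} if it has both properties, for some $\mu$.
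\end{enumerate}
\end{definition}

The \emph{$\omega$-limit set} $\Omega(\phi)$ is the set of limits of sequences $\phi(t_i,j_i)$ with $t_i+j_i\to\infty$. It is a closed subset of $X$, and it is nonempty when $\phi$ is bounded.

\subsection{Existence via Two Close Returns}

\begin{theorem}\label{thm:exist}
Let Assumption~\ref{ass} hold, let $T_I<\infty$ on $X$, and let $\phi$ be a bounded solution. Suppose that some solution $\psi$ is ZLA with radius $\mu$ and that
\begin{equation}\label{eq:ball}
|p-\psi(0,0)|<\mu\quad\text{for some }p\in\Omega(\phi).
\end{equation}
Then $\Omega(\phi)$ is a hybrid limit cycle, possibly with several jumps per period.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:arc}, $\pi$ is continuous on $X$, so $P$ is continuous on $S$.

Let $y_k$ be the impacts of $\psi$, and let $x'_k$ be those of a solution $\phi'$ starting within $\mu$ of $\psi(0,0)$. If $y_k$ occurs at flow time $t$, then $(t,k)$ and $(t,k+1)$ lie in $\dom\psi$. For large $k$, \eqref{eq:Z} puts both $(\tau(t),k)$ and $(\tau(t),k+1)$ in $\dom\phi'$, so $\phi'(\tau(t),k)=x'_k$. Hence $|x'_k-y_k|\to0$.

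Choose points $\phi(t_i,j_i)\to p$, all within $\mu$ of $\psi(0,0)$. Since each arc lasts a finite time, we may assume $j_1<j_2<\cdots$. Put $q=\pi(p)$ and $m=j_2-j_1$. The impacts of $\phi$ satisfy $x_{j_i}=\pi(\phi(t_i,j_i))\to q$. Apply the previous paragraph to the solutions from $\phi(t_1,j_1)$, $\phi(t_2,j_2)$, and $p$. As $k\to\infty$, we get
\begin{equation}\label{eq:asym}
|x_{k+m}-x_k|\to0,\qquad |x_{j_1+k}-P^k(q)|\to0 .
\end{equation}
The first limit gives
\[
P^m(q)=\lim_{i}x_{j_i+m}=\lim_{i}x_{j_i}=q .
\]
Thus $q$ generates the cycle $\cO=\bigcup_{k<m}A(v_k)$ of \eqref{eq:cycle}, where $v_k=g(P^k(q))$.

By the second limit in \eqref{eq:asym}, the points $g(x_j)$ approach the finite set $\{v_0,\dots,v_{m-1}\}$. Lemma~\ref{lem:arc}, applied to each $A(v_k)$, shows that $\phi$ converges to $\cO$. Hence $\Omega(\phi)\subset\cO$.

For the reverse inclusion, fix $k$ and $0\le t<T_I(v_k)$. The points $u_i=g(x_{j_i+k})$ tend to $v_k$. The trajectory of $v_k$ over $[0,t]$ misses the closed set $S$, so by (G) that of $u_i$ does too for large $i$. Then $\Phi_t(u_i)$ lies on arc $j_i+k+1$ of $\phi$, and it tends to $\Phi_t(v_k)$. So $\Phi_t(v_k)\in\Omega(\phi)$. These points are dense in $\cO$, and $\Omega(\phi)$ is closed.
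\end{proof}

\begin{remark}
A solution $\psi$ satisfying \eqref{eq:ball} exists in each of the following cases.
\begin{itemize}
\item Every solution is ZLAS. Take for $\psi$ the solution from any $p\in\Omega(\phi)$.
\item The solutions from all the points $\phi(t,j)$ are ZLA with a common radius. Take one that starts close to a point of $\Omega(\phi)$.
\end{itemize}
The proof of \cite[Theorem 5.14]{LLS} uses \eqref{eq:ball} when it applies its Claim 2, with a translate of $\phi$ as $\psi$. The statement there asks only that $\phi$ be ZLAS, together with the following: $M$ is compact, $f$ has no zeros and has a nonsingular Jacobian on $X$, no solution flows forever without jumping, all solutions are unbounded in $t$, and $\Omega(\phi)$ meets the interior of $X$. Theorem~\ref{thm:exist} needs no hypothesis on the Jacobian or on the interior. The next example meets all the printed hypotheses and violates the conclusion.
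\end{remark}

\begin{example}\label{ex:tent}
Let $Q(u)=1-|2u-1|$ be the tent map on $[0,1]$. Every open subinterval is mapped onto $[0,1]$ by some iterate, so by Baire's theorem some $a\in[0,1]$ has a dense orbit. Extend $Q$ continuously to $[0,3]$ by $Q(u)=a\min\{u-1,1\}$ for $u\ge1$. For $x=(\xi_1,\xi_2)\in\R^2$, take
\begin{gather*}
f(x)=x,\qquad h(x)=2-\xi_1,\qquad g(2,2u)=(1,Q(u)),\\
M=\{x:1\le\xi_1\le2,\ 0\le\xi_2\le3\xi_1\}.
\end{gather*}
The slope $u=\xi_2/\xi_1$ is constant during flows and is replaced by $Q(u)$ at jumps. Every solution jumps within time $\ln2$, and then at intervals of $\ln 2$. Assumption~\ref{ass} holds, $f$ has no zeros on $X=M$, and its Jacobian is the identity.

Let $\phi$ start at $(1,5/2)$. Every $x\in X$ within $1/10$ of this point has slope in $[2,3]$, so its solution first jumps to $(1,a)$, as $\phi$ does. Let $\tau$ map $[0,\ln2]$ linearly onto $[0,\ln(2/\xi_1)]$ and have slope one afterwards. After this time change, the two solutions coincide for $j\ge1$. For $j=0$, their distance tends to zero uniformly as $x\to(1,5/2)$. Hence $\phi$ is ZLAS.

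The slopes $Q^k(a)$ are dense in $[0,1]$, so
\[
\Omega(\phi)=\{x:1\le\xi_1\le2,\ 0\le\xi_2\le\xi_1\}.
\]
This set meets the interior of $X$. It is not a hybrid limit cycle, since by \eqref{eq:cycle} every cycle of this system is a finite union of segments.
\end{example}

\section{Conclusion}

For hybrid systems satisfying Assumption~\ref{ass}, the Poincar\'e criterion for cycles with one jump per period was derived from a single application of Gronwall's inequality along a slightly prolonged arc. The argument identifies the solutions that converge to the cycle. It thereby shows that the global criterion needs exactly one more condition, namely that every maximal solution jumps. Under that condition and the attractivity hypothesis \eqref{eq:ball}, the same lemma shows that the $\omega$-limit set of a bounded solution is a hybrid limit cycle.

\end{document}
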